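# Peer Effects under Homophily on the Covariates: Minimax Rates and a Critical Dimension for Random Geometric Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the semi-parametric peer effects model of Zhou (2025) when links are formed from the same covariates that enter the unknown response function. Covariates are uniform on a $p$-dimensional torus, individuals within distance $h\to0$ link with probability $q$, and the mean degree $d$ grows faster than $\log n$. The response lies in a ball of a Sobolev RKHS of order $s\ge1$ and has variance bounded away from zero. The errors have an unknown covariance matrix of bounded norm. If a share $\eta\le1/2$ is randomly left untreated, the minimax rate for the endogenous peer effect is $\min\{1,\mathcal I_n^{-1/2}\}$, where

$$\mathcal I_n=n\eta+\frac{nh^2}{d}\Big(1-q+\min\big\{1,\ n^{-1/(2s+p)}/h\big\}\Big).$$

When everyone is treated, $q=1$ and $d=O(\sqrt n)$, uniformly consistent estimation is possible if and only if $p\ge3$, and the rate is then $(d/n)^{1/2-1/p}$. In that case the threshold and the rate survive an unknown non-parametric contextual effect that does not cancel the endogenous one. We also find the minimax rate for the centered response function.

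**Keywords:** homophily, minimax rates, peer effects, reflection problem, RKHS.
**JEL classification:** C14, C21, C26, C31.

## 1 Introduction

People who respond alike to a policy also tend to know each other. Farmers with similar plots gain similar amounts from a new seed, and they are also the farmers who talk to one another. Once the seed has reached nearly everyone, a researcher must separate imitation from a common response to shared characteristics.

To see what information is available, take an individual with $d$ friends, all within distance $h$ in covariate space. The average response of these friends is almost a smooth function of her own covariates, and an unknown response function can absorb that part. By chance, however, her friends are off center by about $h/\sqrt d$. Over $n$ individuals, these displacements have total squared size $nh^2/d$. If everyone within distance $h$ is a friend, then $d\asymp nh^p$ and the total is of order $h^{2-p}$. It diverges only when $p\ge3$.

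We turn this calculation into matching bounds in the model of Zhou (2025). That paper takes the network as exogenous, and its extension to link formation requires that the covariates driving links do not overlap with those driving responses (its condition (7.1b)). We determine what can be achieved when the overlap is complete. Throughout, covariates are uniform on a torus, the link radius shrinks, degrees grow faster than $\log n$, the response is smooth and not nearly constant, and the errors may be correlated.

The main contribution is the minimax rate for the peer effect and for the centered response (Theorem 4.1). It separates three sources of information: untreated individuals, missing links between similar individuals, and chance displacements of neighborhoods. Root-$n$ estimation is possible exactly when the untreated share stays bounded away from zero. With only the third source, the whole network in dimension one or two is worth at most a bounded number of untreated individuals.

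The calculation above is also too optimistic when $h$ exceeds the usual regression bandwidth. The unknown response can then imitate part of the chance displacements, and the rate changes.

Finally, we add a non-parametric contextual effect and remove all treatment variation (Theorem 5.1). We assume that $h$ is at most the bandwidth, that linked individuals typically share many more than $\log n$ friends, and that the two peer effects do not cancel. The endogenous effect is then uniformly consistently estimable if and only if $p\ge3$.

Section 2 sets out the model and Section 3 the estimator. Section 4 states the rates, Section 5 gives the extension, and Section 6 concludes. Proofs are in the Appendix.

### Related Literature

Manski (1993) shows that peer effects are not identified non-parametrically when population reference groups are defined by the covariates that directly affect outcomes. Lee (2007) obtains identification from finite groups, and Bramoullé et al. (2009), hereafter BDF, obtain it from network instruments. Su and Jin (2010) estimate partially linear spatial autoregressions. Johnsson and Moon (2021) treat endogenous links by control functions.

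The closest rates are those of Hayes and Levin (2024). They obtain lower bounds of order $\sqrt{d/n}$ for covariates independent of the network, and show that dependence on the network can relieve collinearity when covariate effects are linear. Related rates appear in Lee (2004), Wang and Jadbabaie (2025), and Canen and Chadha (2026). With a non-parametric response, correlated errors and no untreated units, our lower bound is larger than $\sqrt{d/n}$ by a factor of order at least $1/h$, until it reaches a constant. It is also attained.

In spatial statistics, Guan et al. (2023) use high frequencies to remove smooth confounding. Datta and Stein (2025) characterize when a slope between Gaussian fields is estimable, and they also find that higher dimension helps. Bolin (2026) studies infill estimability for continuum analogues of spatial lag models, and Geniaux (2026) documents the competition between a flexible trend and a spatial lag. We know of no earlier minimax rate for the present problem.

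Our instruments combine the high-frequency idea with the recentering of Borusyak and Hull (2023). The variance calculations follow Hoeffding (1948). The lower bounds use Le Cam's method with mixtures (Tsybakov, 2009, Chapter 2).

## 2 Methodology

### 2.1 Reproducing Kernel Hilbert Space

Let $\mathcal X=\mathbb R^p/\mathbb Z^p$, and let $|x|$ be the distance from $x$ to $0$. For $l\in\mathbb Z^p$, put $e_l(x)=\exp(2\pi\mathrm i\,l\cdot x)$ and $g_l=\int g\bar e_l$. Define

$$\|g\|_{(t)}^2=\sum_l(1+|l|^2)^t|g_l|^2 .$$

Fix $s>p/2$ with $s\ge1$. The functions with $\|g\|_{(s)}<\infty$ form an RKHS whose $j$-th eigenvalue is of order $j^{-r}$, where $r=2s/p>1$. We write $\ell=n^{-1/(2s+p)}$ for the regression bandwidth. The usual regression rate is $\ell^s=n^{-r/(2r+2)}$.

### 2.2 Model of Interference

**Assumption 2.1 (Design).** The sequences $h>0$, $q\in(0,1]$ and $\eta\in[0,1/2]$ are known.

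(2.1a) The $X_i$ are uniform on $\mathcal X$, the $B_{ij}=B_{ji}$ are Bernoulli$(q)$, and the $Z_i$ are Bernoulli$(1-\eta)$, all independent.

(2.1b) Links are $A_{ij}=B_{ij}\mathbf 1\{|X_i-X_j|\le h\}$ for $i\ne j$, and $A_{ii}=0$.

(2.1c) $h\to0$ and $d/\log n\to\infty$, where $d=nqv_ph^p$ and $v_p$ is the volume of the unit ball.

Let $\mathbf D$ be the diagonal matrix of degrees $d_i$. Let $\mathbf G=\mathbf D^{-1}\mathbf A$, with zero rows for isolated individuals. We observe $(\mathbf X,\mathbf Z,\mathbf A,\mathbf Y)$, where

$$\mathbf Y=\beta\mathbf{GY}+\delta\mathbf{GZ}+\mathbf{FZ}+\boldsymbol\epsilon,\qquad \mathbf F=\operatorname{diag}(f(X_i)).\tag{1}$$

This is model (3) of Zhou (2025). When $\eta=0$, the contextual term is an intercept for non-isolated individuals, and (1) becomes the model of Appendix B.3 of that paper.

**Assumption 2.2 (Parameters).** Fix $\bar\beta\in(0,1)$, $\sigma,\tau>0$ and $\Lambda>2^{s/2}\tau$.

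(2.2a) $|\beta|\le\bar\beta$ and $|\delta|\le\Lambda$.

(2.2b) $f$ is real, $\|f\|_{(s)}\le\Lambda$, and $\operatorname{Var}f(X_1)\ge\tau^2$.

(2.2c) $\mathbb E[\boldsymbol\epsilon\mid\mathbf X,\mathbf Z,\mathbf A]=0$ and $\mathbb E[\boldsymbol{\epsilon\epsilon}^\top\mid\mathbf X,\mathbf Z,\mathbf A]\preceq\sigma^2\mathbf I$.

*Remark 2.1.* Condition (2.2c) allows friends to share shocks. It is weaker than the i.i.d. condition (4.1a) of Zhou (2025), and the lower bounds for $\beta$ use this freedom. They compare i.i.d. Gaussian errors with a Gaussian moving average over direct friends. If the errors are known to be independent, outcome covariances carry further information, and we make no claim about that case.

### 2.3 Identification

Let $\mathcal Kg(y)$ be the average of $g$ over the ball of radius $h$ around $y$. Then $\mathcal Ke_l=\kappa_le_l$, with $\kappa_l=\kappa_{-l}\in[-1,1]$. Writing $g(\mathbf X)=(g(X_i))_i$, define

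$$\xi(g)=\mathbf Gg(\mathbf X)-\mathcal Kg(\mathbf X).\tag{2}$$

Suppose $\eta=\delta=0$. If $\xi$ were zero, the mean outcome would be $(1-\beta\mathcal K)^{-1}f$, and any change in $\beta$ could be offset by a change in $f$. This is Manski's reflection problem. The BDF condition that $\mathbf I,\mathbf G,\mathbf G^2$ be linearly independent does not detect it, since that condition holds whenever the network has an open triangle. What matters is how much of $\xi$ a smooth function cannot imitate.

## 3 Estimation

### 3.1 BDF-Style IVs

Put

$$M=\max\{1/h,1/\ell\},\qquad\theta=\frac1{hM},\qquad N_n=\frac{nh^2}{d}(1-q+\theta),\qquad\mathcal I_n=n\eta+N_n .$$

Let $(x,B)$ be distributed as $(X_2-X_1,B_{12})$, and let $a=B\mathbf 1\{|x|\le h\}$. Let $\mathcal L$ be the space of square-integrable complex functions $H(x,B)$ with mean zero. For $H\in\mathcal L$, write

$$H_l=\mathbb E[H\bar e_l(x)],\qquad PH=H-\sum_{|l|\le M}H_le_l(x),\qquad H_{ij}=H(X_j-X_i,B_{ij}).$$

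For a frequency $k\ne0$, suppressed in the notation, define

$$w[H]_i=\frac{e_k(X_i)}d\sum_{j\ne i}H_{ij},\qquad \Xi=a\,(e_k(x)-\kappa_k),\qquad\Xi^o=\mathrm i\,a\sin(2\pi k\cdot x).$$

Then $w[\Xi]=d^{-1}\mathbf D\xi(e_k)$ is a recentered version of the BDF instrument $\mathbf Ge_k(\mathbf X)$. We keep the part $\Xi^o$ of $\Xi$ that is odd in $x$, and remove its low frequencies. The network instrument and the control instrument are

$$\mathbf W^{\rm net}_k=d^{-1}\mathbf D\,w[P\Xi^o],\qquad(\mathbf W^{\rm con}_k)_i=(1-Z_i)e_k(X_i).$$

Both are observable, and neither requires an estimate of $f$.

### 3.2 Estimating Algorithm

Fix $J$ with $8\Lambda^2J^{-2s}\le\tau^2$. A star denotes conjugate transpose.

**Algorithm 1**

1. For $0<|k|\le J$, set $\mathbf W_k=\mathbf W_k^{\rm net}$ if $N_n\ge n\eta$, and $\mathbf W_k=\mathbf W_k^{\rm con}$ otherwise.
2. Let $\hat\beta$ minimize $\sum_k|\mathbf W_k^*(\mathbf Y-b\mathbf{GY})|^2$ over $b\in[-\bar\beta,\bar\beta]$.
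3. Set $\hat f=\sum_{0<|l|\le1/\ell}\hat f_le_l$, where $\hat f_l=e_l(\mathbf X)^*(\mathbf Y-\hat\beta\mathbf{GY})/(n(1-\eta))$.

The target of $\hat f$ is the centered response $f-\int f$, because $\int f$ is confounded with $\delta$ when $\eta=0$.

## 4 Theoretical Results

### 4.1 Minimax Rates

**Definition 4.1.** A sequence $a_n$ is the *minimax rate* over a class if both of the following hold.

(i) Some estimator has error $O_p(a_n)$ uniformly over the class.

(ii) For some $c>0$ and all large $n$, every estimator has error at least $ca_n$ with probability at least $1/4$ under some member of the class.

**Theorem 4.1.** *Under Assumption 2.1, the minimax rates over the class in Assumption 2.2 are*

$$\min\{1,\mathcal I_n^{-1/2}\}\ \text{ for }\beta,\qquad n^{-r/(2r+2)}+\min\{1,\mathcal I_n^{-1/2}\}\ \text{ for }f-\textstyle\int f\text{ in }L^2 .$$

*Algorithm 1 attains both.*

*Remark 4.1.* The term $n\eta$ reflects an exclusion in (1): $f$ does not enter the equation of an untreated individual. The term $1-q$ in $N_n$ comes from missing links, whose effect no smooth function can imitate. The term $\theta$ is the share of the chance displacements that the unknown response cannot absorb.

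### 4.2 The Critical Dimension

**Corollary 4.1.** *In the setting of Theorem 4.1:*

*(i) The rate for $\beta$ is $n^{-1/2}$ if and only if $\liminf\eta>0$.*

*(ii) If $\eta=0$ and $q\le1/2$, the rate for $\beta$ is $\min\{1,h^{-1}\sqrt{d/n}\}$.*

*(iii) If $\eta=0$ and $q=1$, then $\beta$ is uniformly consistently estimable if and only if $p\ge3$ and $h^{p-1}=o(\ell)$. If also $p\ge3$ and $d=O(\sqrt n)$, the rate is $(d/n)^{1/2-1/p}$.*

*(iv) If $\eta=0$, $q=1$ and $d=n^{o(1)}$, the centered response is estimable at the regression rate if and only if $p>2r+2$.*

*Proof.* Part (i) follows from $N_n=o(n)$, and (ii) from $N_n\asymp nh^2/d$. For $q=1$ we have $N_n\asymp\min\{h^{2-p},h^{1-p}\ell\}$. If also $d=O(\sqrt n)$, then $h=o(\ell)$ because $r>1$, so $N_n\asymp(n/d)^{1-2/p}$. This gives (iii). Since $d\to\infty$, the requirement in (iv) is $1-2/p>r/(r+1)$. ∎

The range $d=O(\sqrt n)$ contains all degrees allowed by condition (4.1c) of Zhou (2025). No finite amount of Sobolev smoothness restores consistency in part (iii) when $p\le2$.

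## 5 Extension: Non-Parametric Contextual Effects

Now remove the treatment variation and let the covariates of friends act through a second unknown real function:

$$\mathbf Y=\beta\mathbf{GY}+f(\mathbf X)+\mathbf Gg(\mathbf X)+\boldsymbol\epsilon.\tag{3}$$

**Assumption 5.1.** $|\beta|\le\bar\beta$, $\|f\|_{(s)}\le\Lambda$, $\|g\|_{(s)}\le\Lambda$, $\operatorname{Var}(\beta f(X_1)+g(X_1))\ge\tau^2$, and (2.2c) holds.

The variance condition is the analogue of the BDF requirement that endogenous and contextual effects do not cancel.

**Theorem 5.1.** *Suppose Assumption 2.1 holds, $h\le\ell$, and $qd/\log n\to\infty$. In model (3), the minimax rate for $\beta$ over the class in Assumption 5.1 is $\min\{1,h^{p/2-1}\}$. In particular, uniformly consistent estimation is possible if and only if $p\ge3$.*

Two linked individuals have on the order of $qd$ common friends on average. In the range covered by the theorem, missing links no longer improve the rate. The estimator is Step 2 of Algorithm 1, with the instruments given in Appendix B.3.

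## 6 Conclusion

In the geometric design studied here, links and responses may depend on exactly the same covariates, and Theorem 4.1 gives the cost. When there are no untreated individuals and no missing links, the peer effect must be learned from chance displacements of neighborhoods, and this requires at least three dimensions. Bounded degrees, boundaries and unknown covariate densities are not covered and may change the rates.

## Appendix A Technical Lemmas

Constants $c,C$ depend only on $p,s,\bar\beta,\sigma,\tau,\Lambda,J$. We take $n$ large and fix $0<|k|\le J$. Stochastic orders hold along any sequence of laws in the class, which gives uniformity. For vectors they refer to the Euclidean norm.

Equip $\mathcal L$ with the inner product

$$\langle H,H'\rangle=n(n-1)d^{-2}\,\mathbb E[\bar HH']$$

and its norm $\|H\|$. Define $TH=\sum_l\kappa_{k-l}H_le_l(x)$. This is a self-adjoint contraction on $\mathcal L$, and it commutes with the orthogonal projection $P$.

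Let $\alpha=\sqrt{\log n/d}$ and $\Omega=\{\max_i|d_i/d-1|\le4\alpha\}$. Since $d_i\sim\mathrm{Bin}(n-1,d/n)$, Chernoff's inequality gives $\mathbb P(\Omega)\to1$. Put $\mathbf R=(\mathbf I-\beta\mathbf G)^{-1}$. On $\Omega$, the matrix $\mathbf D^{1/2}\mathbf G\mathbf D^{-1/2}$ is a symmetric contraction, so

$$\|\mathbf G\|\le2,\qquad\|\mathbf R\|\le C,\qquad\|\mathbf G-\mathbf A/d\|\le C\alpha,\qquad\|\mathbf G\|_F^2\le2n/d.\tag{4}$$

We also use

$$h^{2-p}=v_pq\,nh^2/d,\qquad h^{2-p}\theta\le CN_n,\qquad\alpha^2nh^2/d=o(N_n).\tag{5}$$

The last relation is clear if $q\le1/2$ or $\theta=1$. Otherwise it follows from $d\theta\ge d\theta^p\ge v_pn\ell^p/2\gg\log n$.

**Lemma A.1.** *Let $\Xi^e=\Xi-\Xi^o$ and $b_l=(n/d)\Xi^o_l$. Then*

$$|b_l|\le Ch(1+h|l|)^{-(p+1)/2},\tag{6}$$

$$\sum_l|b_l|^2\le Ch^{2-p},\qquad\sum_{|l|>M}|b_l|^2\le Ch^{2-p}\theta,\qquad\sum_{|l|\le M}|l|^2|b_l|^2\le Ch^{1-p}M.\tag{7}$$

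*The same bounds hold with $(n/d)\Xi^e_l/h$ in place of $b_l$. Moreover,*

$$\|P\Xi^o\|^2\asymp N_n,\qquad\|P\Xi^e\|^2\le Ch^2N_n,\qquad\|\Xi\|^2\le Cnh^2/d .$$

*Proof.* We have $\kappa_l=\chi(hl)$, where $\chi(u)$ is a constant multiple of $|u|^{-p/2}J_{p/2}(2\pi|u|)$. The Bessel functions satisfy $J_\nu(t)=O(t^{-1/2})$ and $(t^{-\nu}J_\nu)'=-t^{-\nu}J_{\nu+1}$ (Stein and Weiss, 1971, Chapter IV). Hence $\chi$ and its first two derivatives are $O((1+|u|)^{-(p+1)/2})$. Now

$$b_l=\tfrac12(\kappa_{l-k}-\kappa_{l+k}),\qquad(n/d)\Xi^e_l=\tfrac12(\kappa_{l-k}+\kappa_{l+k})-\kappa_k\kappa_l,$$

and $1-\kappa_k\le Ch^2$. Taylor's theorem gives (6) and its even counterpart. Summation gives (7).

Next we bound the tail sum from below. The $b_l$ are the Fourier coefficients of

$$b(x)=\mathrm i\mathbf 1\{|x|\le h\}\sin(2\pi k\cdot x)/(v_ph^p).$$

Let $z=tk/|k|$ with $0<t\le h/4$. Consider the points $x$ with $|x|\le h<|x+z|$ whose component orthogonal to $k$ has length at most $h/2$. They have measure at least $cth^{p-1}$, and on them $|b(x)|\ge ch^{1-p}$ and $b(x+z)=0$. Parseval's identity and (7) give

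$$cth^{1-p}\le\int|b(x+z)-b(x)|^2dx\le Ct^2h^{1-p}M+4\sum_{|l|>M}|b_l|^2 .$$

Taking $t$ to be a small multiple of $1/M$ shows that $\sum_{|l|>M}|b_l|^2\ge ch^{2-p}\theta$.

Finally, $\mathbb E|PH|^2=\mathbb E\operatorname{Var}(H\mid x)+\sum_{|l|>M}|H_l|^2$. For $H=\Xi^o$ the first term is of exact order $(1-q)h^2d/n$. Thus

$$\|P\Xi^o\|^2\asymp(nh^2/d)(1-q+q\theta)\asymp N_n .$$

The remaining bounds follow in the same way from $|\Xi^e|\le Ch^2a$ and $|\Xi|\le Cha$. ∎

**Lemma A.2.** *For $H\in\mathcal L$,*

$$\mathbb E\|w[H]\|^2=\|H\|^2,\qquad\mathbb E\|d^{-1}\mathbf Aw[H]-w[TH]\|^2\le C\|H\|^2/d .$$

*Proof.* Given $X_i$, the $H_{ij}$ are i.i.d. and centered. This gives the first identity.

For the second claim, put $V_{ij}=A_{1i}e_k(X_i)H_{ij}$, so that

$$(d^{-1}\mathbf Aw[H])_1=d^{-2}\sum_{i\ne1}V_{i1}+d^{-2}\sum_{i\ne j;\ i,j\ne1}V_{ij}.$$

Condition on $X_1$. The $V_{i1}$ are i.i.d., and $(\mathbb E|aH|)^2\le(d/n)\mathbb E|H|^2$. So the first term has second moment at most $Cnd^{-3}\mathbb E|H|^2$.

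For $j\ne1$, expanding $\mathbb E[H\mid x]$ in its Fourier series gives

$$\mathbb E[V_{ij}\mid X_1,X_j]=q\int_{|y-X_1|\le h}e_k(y)\sum_lH_le_l(X_j-y)\,dy=\frac dn\,e_k(X_1)(TH)_{1j}.$$

These conditional means contribute $(1-2/n)\,w[TH]_1$.

Each remainder $V_{ij}-\mathbb E[V_{ij}\mid X_1,X_j]$ is centered given $(X_1,X_i,B_{1i})$, and also given $(X_1,X_j,B_{1j})$. Remainders belonging to different unordered pairs are therefore uncorrelated. Their total contribution has second moment at most $Cd^{-4}n^2(d/n)\mathbb E|H|^2$. Summing over the $n$ coordinates proves the claim. ∎

**Lemma A.3.** *Suppose $\int|\gamma(y,y+x)|^2dy\le\Gamma^2$ for all $|x|\le h$. Let $\gamma^\circ(y)$ be the average of $\gamma(y,y+x)$ over $|x|\le h$, and let $v_i=d^{-1}\sum_jA_{ij}\gamma(X_i,X_j)$. For $H\in\mathcal L$,*

$$\mathbb E\,w[H]^*\mathbf v=n(n-1)d^{-2}\,\mathbb E[\bar e_k(X_1)\bar H_{12}A_{12}\gamma(X_1,X_2)],$$

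$$\operatorname{Var}(w[H]^*\mathbf v)\le C\Gamma^2\|H\|^2+Cn^3d^{-2}\sum_l|H_l|^2|\gamma^\circ_{k-l}|^2 .$$

*Proof.* Let $Q_{ij}=A_{ij}\gamma(X_i,X_j)$. Then $d^2w[H]^*\mathbf v$ is the sum, over distinct indices, of the terms

$$V_{ij}=\bar e_k(X_i)\bar H_{ij}Q_{ij}\qquad\text{and}\qquad V_{ijm}=\bar e_k(X_i)\bar H_{ij}Q_{im}.$$

The triple terms are centered, which gives the mean.

Let $\mathcal F_S$ be generated by the $X_i$ and $B_{ij}$ with $i,j\in S$. Two terms are conditionally independent given the $\sigma$-field of their common indices. Cauchy–Schwarz and counting therefore bound the variance of the sum over $t$-tuples by

$$C\sum_{\emptyset\ne S\subset\{1,\dots,t\}}n^{2t-|S|}\mu_S,\qquad\mu_S=\mathbb E\big|\mathbb E[V_{1\dots t}\mid\mathcal F_S]\big|^2 .\tag{8}$$

Write $\mu=\Gamma^2\mathbb E|H|^2$. For $t=2$ we have $\mu_{\{1,2\}}\le\mu$. Minkowski's inequality gives $\mu_{\{1\}},\mu_{\{2\}}\le\Gamma^2(\mathbb E|aH|)^2\le\mu d/n$.

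For $t=3$ we have $\mu_S=0$ unless $2\in S$. Directly, $\mu_{\{1,2,3\}}\le\mu d/n$ and $\mu_{\{1,2\}}\le\mu(d/n)^2$. Also

$$\mathbb E[V_{123}\mid\mathcal F_{\{2,3\}}]=\sum_l\bar H_l\bar e_l(X_2)\,\mathbb E[\bar e_{k-l}(X_1)Q_{13}\mid X_3].$$

Each conditional expectation on the right has mean $(d/n)\gamma^\circ_{k-l}$ and, by Minkowski's inequality, $L^2$ norm at most $\Gamma d/n$. Parseval's identity in $X_2$ gives

$$\mu_{\{2,3\}}\le\mu(d/n)^2,\qquad\mu_{\{2\}}=(d/n)^2\sum_l|H_l|^2|\gamma^\circ_{k-l}|^2 .$$

Substitute these bounds in (8) and divide by $d^4$. ∎

Put $\tilde\xi(g)=d^{-1}\mathbf D\xi(g)$. This is the vector $\mathbf v$ of Lemma A.3 for $\gamma(y,z)=g(z)-\mathcal Kg(y)$. Here $\gamma^\circ=0$, and Parseval's identity allows $\Gamma=Ch\|g\|_{(1)}$. The summands of each coordinate are conditionally i.i.d. and centered, so

$$\mathbb E\|\tilde\xi(g)\|^2\le C\|g\|_{(1)}^2\,nh^2/d.\tag{9}$$

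On $\Omega$ we also have $\|\xi(g)-\tilde\xi(g)\|\le C\alpha\|\tilde\xi(g)\|$.

**Lemma A.4.** *Let $H\in\mathcal L$ be odd in $x$, with $PH=H$, $|H_l|\le2|\Xi^o_l|$ and $\|H\|^2\ge ch^{2-p}\theta$. Put $\mathbf W=d^{-1}\mathbf Dw[H]$. Let $g$ be non-random with $\|g\|_{(s)}\le C$, and let $\psi(t)$ be $1/(1-\beta t)$ or $t/(1-\beta t)$. Then:*

*(i) $\mathbf W^*g(\mathbf X)=O_p(\|H\|)$.*

*(ii) $\mathbf W^*\xi(g)=g_k\langle H,\Xi\rangle+O_p(\|H\|)$.*

*(iii) $\mathbf W^*\psi(\mathbf G)\xi(g)=g_k\langle H,\psi(T)\Xi\rangle+O_p\big(\|H\|(1+\alpha h\sqrt{n/d})\big)$.*

*Proof.* (i) Apply Lemma A.3 with $\gamma(y,z)=g(y)$. The mean is proportional to $\mathbb E[\bar Ha]$, which vanishes because $H$ is odd. By (6) and $M\ge1/\ell$, the second variance term is at most

$$Cnh^2\theta^{p+1}M^{-2s}=Ch^{2-p}\theta\cdot nM^{-2s-p}\le C\|H\|^2 .$$

(ii) For every $H'\in\mathcal L$, Lemma A.3 gives

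$$w[H']^*\tilde\xi(g)=g_k\langle H',\Xi\rangle+O_p(h\|H'\|).\tag{10}$$

Take $H'=H$.

(iii) Lemma A.2 and (4) give $\mathbf Gw[H']=w[TH']+O_p(\alpha\|H'\|)$. With $H'=(1-\beta T)^{-1}H$, it follows that

$$(\mathbf I-\beta\mathbf G)w[H']=w[H]+O_p(\alpha\|H\|).$$

Hence $\psi(\mathbf G)w[H]=w[\psi(T)H]+O_p(\alpha\|H\|)$ for both choices of $\psi$. Since $\mathbf D\psi(\mathbf G)$ is symmetric,

$$\mathbf W^*\psi(\mathbf G)\xi(g)=(\psi(\mathbf G)w[H])^*\tilde\xi(g).$$

Now apply (9) and (10). ∎

## Appendix B Proof of Main Theorems

### B.1 Theorem 4.1: Upper Bounds

We work on $\Omega$. Put $\tilde{\mathbf Z}=\mathbf Z-(1-\eta)\mathbf 1$, $\tilde f=(1-\eta)(f+\delta)$ and $\tilde{\boldsymbol\epsilon}=\boldsymbol\epsilon+(\mathbf F+\delta\mathbf G)\tilde{\mathbf Z}$. Given $(\mathbf X,\mathbf A)$, the vector $\tilde{\boldsymbol\epsilon}$ is centered. Its covariance has bounded norm, because $\|f\|_\infty\le C$.

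With $m=(1-\beta\mathcal K)^{-1}\tilde f$, equations (1) and (2) give

$$\mathbf Y-\beta\mathbf{GY}=\tilde f(\mathbf X)+\tilde{\boldsymbol\epsilon},\qquad\mathbf{GY}=\mathcal Km(\mathbf X)+\mathbf R\xi(m)+\mathbf{GR}\tilde{\boldsymbol\epsilon}.\tag{11}$$

Since $|m_k|\ge|f_k|/4$ for $k\ne0$, the choice of $J$ gives $\sum_{0<|k|\le J}|m_k|^2\ge\tau^2/32$. The definition of $\hat\beta$ and the triangle inequality give

$$|\hat\beta-\beta|^2\sum_k|\mathbf W_k^*\mathbf{GY}|^2\le4\sum_k|\mathbf W_k^*(\mathbf Y-\beta\mathbf{GY})|^2 .\tag{12}$$

The error $|\hat\beta-\beta|$ is at most $2$. By passing to subsequences in Steps 1 and 2, we may therefore assume that $\mathcal I_n\to\infty$ and that the same type of instrument is always used.

**Step 1: Network instruments.** By Lemma A.1 and (5), Lemma A.4 applies to $H=P\Xi^o$, and $\|H\|^2\asymp N_n\to\infty$. Since $\|\mathbf W_k\|=O_p(\|H\|)$, the error terms in (11) contribute $O_p(\sqrt{N_n})$. Using (5) again,

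$$\mathbf W_k^*(\mathbf Y-\beta\mathbf{GY})=O_p(\sqrt{N_n}),\qquad\mathbf W_k^*\mathbf{GY}=m_k\langle H,(1-\beta T)^{-1}\Xi\rangle+o_p(N_n).$$

The inner product equals

$$\langle H,(1-\beta T)^{-1}H\rangle+\langle H,(1-\beta T)^{-1}P\Xi^e\rangle .$$

The first term is at least $\|H\|^2/2$, and the second is $O(hN_n)$. So (12) gives $\hat\beta-\beta=O_p(N_n^{-1/2})$.

**Step 2: Control instruments.** Here $n\eta\to\infty$ and

$$\mathbf W_k^*(\mathbf Y-\beta\mathbf{GY})=\delta(1-\eta)\mathbf W_k^*\mathbf 1+\delta\mathbf W_k^*\mathbf G\tilde{\mathbf Z}+\mathbf W_k^*\boldsymbol\epsilon .$$

The first and last terms are $O_p(\sqrt{n\eta})$. For the middle term, write

$$\mathbf W_k^*\mathbf G\tilde{\mathbf Z}=\eta\,e_k(\mathbf X)^*\mathbf G\tilde{\mathbf Z}-\sum_{i\ne j}\bar e_k(X_i)G_{ij}\tilde Z_i\tilde Z_j .$$

Its conditional second moment is at most $C(n\eta^3+\eta^2\|\mathbf G\|_F^2)\le Cn\eta$.

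In the expression for $\mathbf{GY}$ in (11), we have $\mathbf W_k^*\mathcal Km(\mathbf X)=n\eta\kappa_km_k+O_p(\sqrt{n\eta})$ and $\mathbf W_k^*\mathbf{GR}\boldsymbol\epsilon=O_p(\sqrt{n\eta})$. Put $\mathbf Q=\mathbf{GR}(\mathbf F+\delta\mathbf G)$, so that $\|\mathbf Q\|_F^2\le Cn/d$. Separating the diagonal of $\mathbf Q$ gives

$$\mathbb E\big[|\mathbf W_k^*(\mathbf R\xi(m)+\mathbf Q\tilde{\mathbf Z})|\ \big|\ \mathbf X,\mathbf A\big]\le\eta\sqrt n\,\big(\|\mathbf R\xi(m)\|+2\|\mathbf Q\|_F\big)=O_p(n\eta/\sqrt d).$$

Since $\kappa_k\to1$, we get $\mathbf W_k^*\mathbf{GY}=n\eta(m_k+o_p(1))$. Then (12) gives $\hat\beta-\beta=O_p((n\eta)^{-1/2})$.

**Step 3: The response function.** Let $\boldsymbol\Phi$ have columns $e_l(\mathbf X)$ for $0<|l|\le1/\ell$. There are $O(\ell^{-p})=o(\sqrt n)$ columns. Hence $\mathbb E\|\boldsymbol\Phi^*\boldsymbol\Phi/n-\mathbf I\|_F^2\to0$ and $\|\boldsymbol\Phi\|=O_p(\sqrt n)$.

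If Step 3 of Algorithm 1 used the true $\beta$, then (11) would give squared stochastic error $O_p(\ell^{-p}/n)$ and squared truncation error at most $\Lambda^2\ell^{2s}$. Both are $O_p(\ell^{2s})$. Using $\hat\beta$ instead changes $\hat f$ in $L^2$ by at most

$$2|\hat\beta-\beta|\,\|\boldsymbol\Phi\|\,\|\mathbf{GY}\|/n=O_p(|\hat\beta-\beta|).\qquad∎$$

### B.2 Theorem 4.1: Lower Bounds

Take $k=(1,0,\dots,0)$ and $\varphi=c_*\operatorname{Re}e_k$, with $\|\varphi\|_{(0)}>\tau$ and $\|\varphi\|_{(s)}<\Lambda$. This is possible because $\Lambda>2^{s/2}\tau$. Let $\Delta=c_1\min\{1,\mathcal I_n^{-1/2}\}$ for a small constant $c_1$.

Let $U$ be a random function, independent of the design $(\mathbf X,\mathbf Z,\mathbf A)$, to be chosen below. Put $m=\varphi+U$. For $t\in\{0,\Delta\}$, let $\mathbb P_t$ be the law of the data, mixed over $U$, when

$$\beta=t,\qquad\delta=0,\qquad f=(1-t\mathcal K)m,\qquad\boldsymbol\epsilon=(\mathbf I-t\mathbf 1_\Omega\mathbf G)\boldsymbol\nu .\tag{13}$$

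Here $\boldsymbol\nu\sim N(0,\sigma^2\mathbf I/4)$ is independent of everything else. Condition (2.2c) holds when $c_1\le1/2$.

Below, $\mathbf R=(\mathbf I-\Delta\mathbf G)^{-1}$, the symbol $\circ$ is the entrywise product, and functions in vector expressions are evaluated at $\mathbf X$. On $\Omega$, given $U$ and the design, $\mathbf Y$ is Gaussian with covariance $\sigma^2\mathbf I/4$ under both hypotheses. Its two means are

$$\mathbf Z\circ m\qquad\text{and}\qquad\mathbf Z\circ m+\Delta\mathbf R\mathbf v,$$

where

$$\mathbf v=\xi(m)-\mathbf G((\mathbf 1-\mathbf Z)\circ m)+(\mathbf 1-\mathbf Z)\circ\mathcal Km .$$

We use the fact that the total variation distance between Gaussian laws with a common covariance is at most the Mahalanobis distance between their means.

**Step 1: The case $q\le1/2$, or $\theta=1$, or $p\le2$.** Take $U=0$. By (4) and (9),

$$\mathbb E[\mathbf 1_\Omega\|\mathbf v\|^2]\le C(nh^2/d+n\eta).$$

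In this case either $nh^2/d\le2N_n$, or $nh^2/d\le C$ by (5). Therefore $\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)\le Cc_1+o(1)$.

**Step 2: The case $q>1/2$, $\theta<1$ and $p\ge3$.** Now $M=1/\ell$. Let $\mathcal V$ be the space of real trigonometric polynomials with frequencies $|l|\le M+1$. Let $U$ be Gaussian on $\mathcal V$, with density proportional to

$$\exp\{-n\|U\|_{(1)}^2/(2c_0M^2)\}$$

for a small constant $c_0\le1$. Since $M^{2s+p}=n$ and $2s>3$,

$$\mathbb E\|U\|_{(s)}^2\le Cc_0,\qquad\mathbb E\|U\|_{(1)}^2\le CM^{2-2s}\le C\theta,\qquad\mathbb E|U_k|^2\le CM^2/n=o(\ell^{2s}).\tag{14}$$

We show that $U$ hides the low frequencies of $\xi(\varphi)$. Put $\Xi^\flat=\Xi-P\Xi$, which is a function of $x$ alone, and define

$$\zeta(y)=c_*\operatorname{Re}\Big[d^{-1}e_k(y)\sum_j\Xi^\flat(X_j-y)\Big].$$

Then $\zeta\in\mathcal V$. For $l\ne0$ we have $\mathbb E|\sum_je_l(X_j)|^2=n$. So (7) gives $\mathbb E\|\zeta\|_{(1)}^2\le Ch^{1-p}M/n$, and hence

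$$nM^{-2}\,\mathbb E\|\zeta\|_{(1)}^2\le Ch^{2-p}\theta\le CN_n.\tag{15}$$

At the sample points,

$$\tilde\xi(\varphi)-\zeta(\mathbf X)=c_*\operatorname{Re}\big[w[P\Xi]-d^{-1}\Xi^\flat(0)e_k(\mathbf X)\big].$$

By Lemma A.1,

$$|\Xi^\flat(0)|\le C(d/n)h\sum_{0<|l|\le M}(h|l|)^{-1/2}\le C(d/n)hM^p\theta^{1/2}.$$

Since $M^{2p}\le n$, the vector $d^{-1}\Xi^\flat(0)e_k(\mathbf X)$ has squared norm at most $Ch^2\theta\le CN_n$. Lemmas A.1 and A.2, together with (5) and (9), now give

$$\mathbb E[\mathbf 1_\Omega\|\xi(\varphi)-\zeta(\mathbf X)\|^2]\le CN_n,\qquad\mathbb E\|\zeta(\mathbf X)\|^2\le Cn.\tag{16}$$

Define an auxiliary law $\mathbb Q$ in the same way as $\mathbb P_\Delta$, but with $U$ replaced by $U-\Delta(1-\Delta\mathcal K)^{-1}\zeta$. This law is used only to bound distances, so its response function may depend on the design. Given the design, the replacement is a deterministic shift of a Gaussian vector in $\mathcal V$. By (15),

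$$\mathrm{TV}(\mathbb P_\Delta,\mathbb Q)\le C\Delta\sqrt{N_n/c_0}\le Cc_1/\sqrt{c_0}.$$

Under $\mathbb Q$ the response is $(1-\Delta\mathcal K)m-\Delta\zeta$. On $\Omega$, the conditional mean of $\mathbf Y$ is therefore $\mathbf Z\circ m+\Delta\mathbf R\mathbf v'$, where

$$\mathbf v'=[\xi(\varphi)-\zeta]+\xi(U)-\mathbf G((\mathbf 1-\mathbf Z)\circ m)+(\mathbf 1-\mathbf Z)\circ(\mathcal Km+\zeta).$$

By (9), (14), (16) and the independence of $\mathbf Z$, we have $\mathbb E[\mathbf 1_\Omega\|\mathbf v'\|^2]\le C\mathcal I_n$. So $\mathrm{TV}(\mathbb Q,\mathbb P_0)\le Cc_1+o(1)$.

**Step 3: Conclusion for $\beta$.** The parameters in (13) satisfy Assumption 2.2 whenever $\Delta$ and $\|U\|_{(s)}$ are below a fixed constant. By (14), we can choose $c_0$ so that the condition on $U$ has probability at least $0.95$. We then choose $c_1$ so that $\mathrm{TV}(\mathbb P_0,\mathbb P_\Delta)\le0.1$ for large $n$.

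Any estimator then errs by at least $\Delta/2$ with probability at least $0.45$ under one of the two mixtures. It does so with probability at least $0.4$ under some member of the class.

**Step 4: Conclusion for $f$.** Suppose first that $\min\{1,\mathcal I_n^{-1/2}\}\ge\ell^s$. Under (13), the last bound in (14) gives

$$f_k=(1-t\kappa_k)c_*/2+o_p(\Delta).$$

The two centers are at least $c\Delta$ apart, and the $L^2$ error dominates the error in the $k$-th coefficient. The argument of Step 3 gives a lower bound of order $\Delta$.

Otherwise, the classical regression bound of order $\ell^s$ suffices. Take $\beta=\delta=0$, i.i.d. Gaussian errors, and

$$f=\varphi+c_2n^{-1/2}\sum_l\omega_l\operatorname{Re}e_l,\qquad\omega_l=\pm1,$$

with one $l$ from each pair $\pm l$ satisfying $0<|l|\le1/\ell$. For small $c_2$ these functions satisfy (2.2b), and the pairwise Kullback–Leibler divergences are at most $Cc_2^2\ell^{-p}$. By the Varshamov–Gilbert bound, $\exp(c\ell^{-p})$ of them are pairwise $cc_2\ell^s$ apart. Fano's inequality completes the proof. ∎

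### B.3 Theorem 5.1

Here $M=1/h$ and $\theta=1$. By (5) and $qd/\log n\to\infty$,

$$\alpha^2nh^2/d=o(h^{2-p}).\tag{17}$$

**Step 1: Lower bound.** Take $f=-\mathcal K\varphi$ and $g=\varphi$, with $\varphi$ as in Appendix B.2 and the errors in (13). Let $\beta\in\{0,\Delta\}$, where now $\Delta=c_1\min\{1,h^{p/2-1}\}$. Since $\beta f+g=(1-\beta\kappa_k)\varphi$, Assumption 5.1 holds for small $c_1$.

On $\Omega$ we have $\mathbf Y=(\mathbf I-\beta\mathbf G)^{-1}\xi(\varphi)+\boldsymbol\nu$. The two conditional means differ by $\Delta(\mathbf I-\Delta\mathbf G)^{-1}\mathbf G\xi(\varphi)$. Lemma A.2, (4), (7) and (17) give

$$\mathbb E[\mathbf 1_\Omega\|\mathbf G\xi(\varphi)\|^2]\le C(\|T\Xi\|^2+\alpha^2\|\Xi\|^2)\le Ch^{2-p}.$$

The total variation distance is thus at most $Cc_1+o(1)$, which proves the lower bound.

**Step 2: Instruments.** The upper bound is trivial for $p\le2$, so let $p\ge3$. Recall that $b_l$ is real and odd in $l$. For $0<|k|\le J$, define

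$$\kappa^\circ=\frac{\sum_{|l|>M}\kappa_lb_l^2}{\sum_{|l|>M}b_l^2},\qquad H=\sum_{|l|>M}(\kappa_l-\kappa^\circ)\Xi^o_le_l(x),\qquad\mathbf W_k=d^{-1}\mathbf Dw[H].$$

Then $H$ is odd, and the choice of $\kappa^\circ$ gives $\langle H,\Xi\rangle=0$. We claim that

$$\|H\|^2=(1-1/n)\sum_{|l|>M}(\kappa_l-\kappa^\circ)^2b_l^2\asymp h^{2-p}.$$

The upper bound follows from (7). For the lower bound, note that $b_l=-h\,(k\cdot\nabla\chi(hl)+O(h))$. The function $\chi$ is smooth and not constant on the ray $\{tk/|k|:t>1\}$. So there are two fixed balls in $\{|u|>1\}$ on which $|k\cdot\nabla\chi|\ge c$, and whose images under $\chi$ are a positive distance apart.

On at least one of these balls, $|\chi-\kappa^\circ|\ge c$. That ball contains at least $ch^{-p}$ points $hl$, which proves the claim. In particular, Lemma A.4 applies to $H$.

**Step 3: Upper bound.** Put $u=(1-\beta\mathcal K)^{-1}(\beta f+g)$ and $m=f+\mathcal Ku$, so that $u=\beta m+g$. Substitution in (3) gives $\mathbf Y=m(\mathbf X)+\mathbf R\xi(u)+\mathbf R\boldsymbol\epsilon$. Hence

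$$\mathbf Y-\beta\mathbf{GY}=(f+\mathcal Kg)(\mathbf X)+\xi(g)+\boldsymbol\epsilon,$$

$$\mathbf{GY}=\mathcal Km(\mathbf X)+\xi(m)+\mathbf{GR}\xi(u)+\mathbf{GR}\boldsymbol\epsilon .$$

Let $\psi(t)=t/(1-\beta t)$. Lemma A.4, (17) and $\langle H,\Xi\rangle=0$ give

$$\mathbf W_k^*(\mathbf Y-\beta\mathbf{GY})=O_p(h^{1-p/2}),\qquad\mathbf W_k^*\mathbf{GY}=u_k\langle H,\psi(T)\Xi\rangle+o_p(h^{2-p}).$$

In the Fourier expansion of the inner product, replace $\kappa_{k-l}$ by $\kappa_l$ and $\Xi_l$ by $\Xi_l^o$. Since $|\kappa_{k-l}-\kappa_l|\le Ch$, Lemma A.1 bounds the resulting change by $O(h^{3-p})$. By the definition of $\kappa^\circ$, what remains equals

$$(1-1/n)\sum_{|l|>M}(\kappa_l-\kappa^\circ)\big(\psi(\kappa_l)-\psi(\kappa^\circ)\big)b_l^2 .$$

This is at least $\|H\|^2/4$, because $\psi'\ge1/4$ on $[-1,1]$.

Finally, $|u_k|\ge|(\beta f+g)_k|/2$, so the choice of $J$ gives $\sum_{0<|k|\le J}|u_k|^2\ge\tau^2/8$. Inequality (12) yields $\hat\beta-\beta=O_p(h^{p/2-1})$. ∎
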